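\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb,enumitem}
\usepackage{titlesec}
\usepackage[linktocpage=true]{hyperref}

\titleformat{\section}{\centering\normalfont\scshape}{\thesection.}{0.5em}{}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{remark}{Remark}
\newtheorem*{exa}{Example}

\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\clr}{clr}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Fr}{\mathbb{O}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}

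\begin{document}

\title{Synchronization and chaos on the Aitchison simplex:\\
{\Large The noise threshold for replicator dynamics in nearly zero-sum games}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether two populations following the stochastic replicator equation synchronize when they are exposed to the same noise of amplitude $\sigma$. The games considered have an interior evolutionarily stable strategy and lie at a small distance $\eps$ from a fixed zero-sum game. If the zero-sum game has a unique equilibrium, we prove that the top Lyapunov exponent turns from negative to positive at $\sigma\asymp\eps$, or at $\sigma\asymp\eps^{3/2}$ in the presence of a cubic resonance. If the zero-sum game has no ties, then for any number $n\ge3$ of strategies the exponent is positive for all $\sigma\ge C\sqrt{\eps}$, and its exact order for $\sigma\ge1$ is $\eps/\sigma^{2}$. Finally, if the equilibrium is unique and either $n=3$ or the stationary law is a Dirichlet distribution, we obtain the whole phase diagram for small $\eps$, up to a constant factor in $\sigma$: synchronization below the threshold and chaos at every noise level above it.
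\end{abstract}

\tableofcontents

\section{Introduction and outline}

An evolutionarily stable strategy (ESS) in the interior of the simplex attracts every interior orbit of the replicator equation. This paper studies how much of this stability survives when payoffs fluctuate. We understand stability pathwise: do two populations living in the same random environment forget their initial difference?

Let $n\ge3$, let $\Delta\subset\R^{n}$ be the open unit simplex and let $A\in\R^{n\times n}$ be a payoff matrix. The stochastic replicator equation of Fudenberg and Harris \cite{FH}, with the same noise amplitude $\sigma>0$ for all types, is
\begin{equation}\label{eq:rep}
dY^{i}_{t}=Y^{i}_{t}\sum_{j=1}^{n}\big(\delta_{ij}-Y^{j}_{t}\big)\big((AY_{t})_{j}\,dt+\sigma\circ dB^{j}_{t}\big),\qquad i=1,\dots,n,
\end{equation}
where $B$ is a standard Brownian motion in $\R^n$. A single solution is well understood when $A$ has an interior ESS $p^{*}$. It is positive recurrent, its time averages converge to $p^{*}$, and for small $\sigma$ it spends most of its time near $p^{*}$ \cite{Im,HI,SBA}. None of this tells us how two solutions driven by the same $B$ behave relative to each other. In ecology, synchronization through a shared environment is known as the Moran effect (cf.\ \cite{CDR}).

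Lehmann \cite{Le} identified (\ref{eq:rep}) as a Brownian motion with drift in the Aitchison geometry of $\Delta$. He showed that it does not expand the corresponding Wasserstein distance if and only if
\begin{equation}\label{eq:lehmann}
A=-a\id+u\otimes\mathbf{1}+\mathbf{1}\otimes v,\qquad a\ge0,\quad u,v\in\R^{n},
\end{equation}
and his contraction estimates come from driving two solutions with the same noise. For the other games with an interior ESS one might expect this coupling to succeed as well, although not monotonically. We shall see that it can fail completely, and we locate the noise levels at which it does.

\medskip
In Section \ref{sec:primer} we recall that a game with an interior ESS splits into a zero-sum game $Z$ and a strictly concave potential game $-P$, and we introduce the family
\[
A_{\eps}=Z-\eps P,\qquad 0<\eps\le1 .
\]
All its members have the same globally attracting ESS, and $\eps$ measures the margin of stability. Section \ref{sec:lyap} shows that our question is governed by the top Lyapunov exponent $\lambda=\lambda(\eps,\sigma)$. If $\lambda<0$, any two populations synchronize almost surely. If $\lambda>0$, any two distinct populations almost surely remain a fixed distance apart on time average.

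The main results are Theorems \ref{thm:threshold}, \ref{thm:strong} and \ref{thm:phase}. For small $\eps$, and with constants depending on $p^*$, $Z$ and $P$, they give the following picture. ``Unique'' means that $Z$ has only one equilibrium, which forces $n$ to be odd and is then generic. ``No ties'' means $z_{ij}\ne0$ for $i\ne j$, which is generic for every $n$. ``Dirichlet'' means that the stationary law is a Dirichlet distribution.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
noise & exponent & assumption\\ \hline
$\sigma\le c\eps^{\beta}$ & $\lambda\le-c\eps$ & unique\\
$C\eps^{\beta}\le\sigma\le c\sqrt{\eps}$ & $\lambda\ge\eps$ & unique\\
$c\sqrt{\eps}\le\sigma\le C\sqrt{\eps}$ & $\lambda\ge c\eps$ & unique, and $n=3$ or Dirichlet\\
$\sigma\ge C\sqrt{\eps}$ & $\frac{c\eps}{1+\sigma^{2}}\le\lambda\le\frac{C\eps}{\sigma^{2}}$ & no ties, or $Z\ne0$ and Dirichlet
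\end{tabular}
\end{center}
The first two lines are proved in Section \ref{sec:threshold}. The critical power is $\beta=1$, unless $Z$ has a cubic resonance, in which case $\beta=3/2$. No twist condition has to be assumed, because it turns out to follow from Stirling's formula. Section \ref{sec:strong} contains the last line. There the population is nearly monomorphic most of the time, and chaos is produced when one type replaces another. Section \ref{sec:phase} closes the gap between the two regimes.

\medskip
The instability at weak noise is a form of shear-induced chaos (cf.\ \cite{LY}). In the plane, positive exponents have been obtained for perturbed Hamiltonian systems \cite{BG,Ba26} and for the Hopf normal form \cite{CE,Ba23}. The stability diagram in \cite{Ba23} contains a rotationally symmetric planar analogue of the threshold $\sigma\asymp\eps$. In higher dimensions, Bedrossian, Blumenthal and Punshon-Smith \cite{BBPS} proved $\lambda/\eps\to\infty$ for a class of systems with bilinear drift, along the single curve $\sigma^{2}\asymp\eps$. Our lower bounds rest on their ideas: a Fisher information identity, a compactness argument, and the shear caused by homogeneity. What we add is the two-sided location of the threshold in higher dimensions, its dependence on resonances, and an argument for strong noise which gives the exact order of $\lambda$ without any integrability.

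\section{A primer on stable games in Aitchison coordinates}\label{sec:primer}

Let $H=\{x\in\R^{n}:\sum_{i}x_{i}=0\}$ and $d=\dim H=n-1$, and let $\Pi$ be the orthogonal projection onto $H$. We write $e_{1},\dots,e_{n}$ for the standard basis of $\R^{n}$ and $e_{ij}=e_{i}-e_{j}$.

A point $p^{*}\in\Delta$ is an ESS for $A$ if and only if $\Pi Ap^{*}=0$ and $h\cdot Ah<0$ for all $h\in H\setminus\{0\}$ (cf.\ \cite{HS}). In this case
\[
\Pi A|_{H}=J-D,\qquad J^{\top}=-J,\qquad D^{\top}=D>0 .
\]
Conversely, every triple $(p^{*},J,D)$ of this kind comes from a game. We fix one for the rest of the paper and define $A_{\eps}=Z-\eps P$ by
\[
z_{ij}=(e_{i}-p^{*})\cdot J(e_{j}-p^{*}),\qquad P_{ij}=(e_{i}-p^{*})\cdot D(e_{j}-p^{*}).
\]
With $\hat A=J-\eps D$ we have $\Pi A_{\eps}p=\hat A(p-p^{*})$. In particular $A_{1}$ and $A$ generate the same dynamics. The matrix $Z$ is antisymmetric, and $p^{*}$ is its only equilibrium exactly when $J$ is invertible. We say that $Z$ has \emph{no ties} if $z_{ij}\ne0$ for all $i\ne j$. For $n=3$ both properties are equivalent to $J\ne0$.

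Throughout, $0<\eps\le1$, and $c,C$ denote positive constants that do not depend on $\eps$ or $\sigma$. It is convenient to use the \emph{temperature}
\[
\theta=\frac{\sigma^{2}}{2\eps}.
\]

The Aitchison distance on $\Delta$ is $d_{A}(p,q)=|\clr p-\clr q|$, where $\clr p=\Pi\ln p$. We use the isometric coordinate $x=\clr p-\clr p^{*}\in H$, so that
\[
p_{i}=p_{i}(x)=\frac{p_{i}^{*}e^{x_{i}}}{\sum_{j}p_{j}^{*}e^{x_{j}}}.
\]
The relative entropy $V(x)=\sum_{i}p_{i}^{*}\ln(p_{i}^{*}/p_{i})=\ln\sum_{i}p_{i}^{*}e^{x_{i}}-p^{*}\cdot x$ satisfies
\begin{equation}\label{eq:G}
\nabla V=p-p^{*},\qquad G:=\nabla^{2}V=\sum_{i<j}p_{i}p_{j}\,e_{ij}\otimes e_{ij},\qquad \tr G=2\sum_{i<j}p_{i}p_{j}\le1 .
\end{equation}
It is analytic, has a positive definite Hessian and grows linearly, and all its derivatives of positive order are bounded. As in \cite{Le}, equation (\ref{eq:rep}) for the game $A_{\eps}$ becomes
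\begin{equation}\label{eq:X}
dX_{t}=b(X_{t})\,dt+\sigma\,dW_{t},\qquad b=\hat A\nabla V,
\end{equation}
where $W=\Pi B$ is a Brownian motion on $H$. The generator is $L=\eps\theta\Delta_{x}+b\cdot\nabla$, with $\Delta_x$ the Laplacian of $H$. For $\eps=\sigma=0$ we recover the Hamiltonian form $\dot x=J\nabla V(x)$ of zero-sum replicator dynamics (cf.\ \cite{AL}).

\begin{lem}[Irreducibility]\label{lem:irr}
Let $T$ be an invertible endomorphism of $H$. If a subspace $E$ satisfies $TG(x)E\subset E$ for all $x$ in a set of positive measure, then $E=\{0\}$ or $E=H$.
\end{lem}

\begin{proof}
By analyticity the inclusion holds for all $x$. The functions $p_{i}p_{j}$, $i<j$, are linearly independent, and the $e_{ij}\otimes e_{ij}$ form a basis of the symmetric endomorphisms of $H$. Hence $TSE\subset E$ for every symmetric $S$, which gives the claim.
\end{proof}

The existence statement in the next lemma is an instance of the persistence criterion of \cite{SBA}, and (iii) is from \cite{HI}. There it is also shown that Dirichlet laws occur only if $D$ is a multiple of the identity. Such a multiple can be absorbed into $\eps$.

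\begin{lem}[Stationary law]\label{lem:mu}
Equation (\ref{eq:X}) has a unique stationary probability measure $\mu$, and the following hold.
\begin{enumerate}[label=(\roman*)]
\item $c\le(1+\theta)\int\tr G\,d\mu\le C$.
\item There is $\theta_{0}>0$, independent of $\eps$, such that $\int|x|^{2}d\mu\le C\theta$ for $\theta\le\theta_{0}$.
\item If $D=\id$, then $\mu\propto e^{-V/\theta}dx$, and $p$ has the Dirichlet law with parameter $p^{*}/\theta$.
\end{enumerate}
\end{lem}

\begin{proof}
Equation (\ref{eq:rep}) defines a Feller process on $\bar\Delta$ which preserves every open face. When $Y^{i}>0$, the process $\ln Y^{i}$ has a bounded diffusion coefficient and the drift
\[
h_{i}(p)=(e_{i}-p)\cdot\hat A(p-p^{*})-\eps\theta\tr G .
\]
These functions, and $LV=-\sum_{i}p^{*}_{i}h_{i}$, are continuous on $\bar\Delta$. Let $\pi$ be an ergodic measure with mean $\bar p$. If $\bar p_{i}>0$, then $\ln Y^{i}_{t}$ is stationary and $t^{-1}\ln Y^{i}_{t}\to\int h_{i}\,d\pi$, so this integral vanishes. Therefore
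\begin{equation}\label{eq:LV}
\int LV\,d\pi=\sum_{i}(\bar p_{i}-p_{i}^{*})\int h_{i}\,d\pi=-\eps\,(\bar p-p^{*})\cdot D(\bar p-p^{*}),
\end{equation}
which is negative if $\pi$ lives on the boundary. Since $V\ge0$, every limit point $\pi$ of the mean occupation measures from an interior starting point has $\int LV\,d\pi\ge0$. Hence it has an ergodic component $\mu$ in the interior. Ellipticity gives uniqueness, and also the ergodic theorem from every starting point.

For $\mu$ all the integrals $\int h_{i}\,d\mu$ vanish. So $\int LV\,d\mu=0$, which can be written as
\[
(1+\theta)\int\tr G\,d\mu=\int\big(\tr G+\nabla V\cdot D\nabla V\big)\,d\mu .
\]
The last integrand is continuous and positive on $\bar\Delta$, and (i) follows.

For (ii), let $2a$ be the least eigenvalue of $D$ and $F=e^{aV/\theta}$. Then
\[
LF\le\eps aF\big(1-a|\nabla V|^{2}/\theta\big).
\]
We have $|\nabla V|^{2}\ge c_{0}\min(V,1)$ for some $c_0>0$. Put $\theta_{0}=ac_{0}/2$. For $\theta\le\theta_{0}$ the bracket is at most $-1$ on $\{V\ge\theta/\theta_{0}\}$, so $LF\le\eps a(2e^{a/\theta_{0}}-F)$ and $\int F\,d\mu\le C$. Now use $|x|^{2}\le C(V+V^{2})$.

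Finally, (iii) holds because $J\nabla V$ is divergence free and tangent to the level sets of $V$, and because $dx$ is a multiple of the Aitchison measure $\prod_{i}p_{i}^{-1}dp$.
\end{proof}

\section{The Lyapunov exponent and Fisher information}\label{sec:lyap}

Let $\varphi_{t}$ be the stochastic flow of (\ref{eq:X}). Its derivative solves $\frac{d}{dt}\nabla\varphi_{t}=\hat AG(X_{t})\nabla\varphi_{t}$. By the subadditive ergodic theorem the \emph{top Lyapunov exponent}
\[
\lambda=\lim_{t\to\infty}\frac1t\ln\|\nabla\varphi_{t}(x)\|
\]
exists $\mu\otimes\mathbb{P}$-almost surely and in the mean, and it is deterministic. Lemma \ref{lem:mu}(i) gives
\begin{equation}\label{eq:upper}
|\lambda|\le\|\hat A\|\int\tr G\,d\mu\le\frac{C}{1+\theta}.
\end{equation}

We shall lift $X$ to processes which also carry tangent directions, and we write $\cL$ for the generator of any of these lifts. Their coefficients are smooth and bounded together with all derivatives. By Echeverr\'ia's theorem \cite[Thm.\ 4.9.17]{EK}, a probability measure $m$ is stationary as soon as $\int\cL F\,dm=0$ for all $F\in C_{c}^{\infty}$.

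The first lift is $(X_{t},v_{t})$ on $H\times\Sp$, where $\Sp$ is the unit sphere of $H$ and $v_{t}$ is the direction of $\nabla\varphi_{t}v$. The next two statements adapt standard arguments (cf.\ \cite{FK,FGS,Ba91}) to our setting.

\begin{lem}[Furstenberg--Khasminskii formula]\label{lem:FK}
Let $Q(x,v)=v\cdot\hat AG(x)v$. Every stationary law $m$ of $(X_{t},v_{t})$ satisfies $\int Q\,dm=\lambda$.
\end{lem}

\begin{proof}
We may assume that $m$ is ergodic. For $m$-a.e.\ $(x,v)$ the vector $\nabla\varphi_{t}(x)v$ grows almost surely at the rate $\alpha=\int Q\,dm$, so $\alpha\le\lambda$. Suppose that $\alpha<\lambda$. Then for almost every $x$ the subspace
\[
E(x)=\big\{v:\ \textstyle\limsup_{t}t^{-1}\ln|\nabla\varphi_{t}(x)v|\le\alpha\ \text{ a.s.}\big\}
\]
is neither $\{0\}$ nor $H$. By the Markov property $\nabla\varphi_{t}(x)E(x)\subset E(\varphi_{t}(x))$ almost surely. The law of $\varphi_{t}(x)$ is equivalent to Lebesgue measure, so $\dim E(x)$ is almost everywhere constant and the inclusion is an equality. Since $\|\nabla\varphi_{t}-\id\|\le Ct$ for small $t$, the distance between $E(x)$ and $E(x')$ is at most $Ct$ for almost every pair $(x,x')$. Letting $t\to0$, we see that $E(x)$ is almost everywhere equal to a fixed subspace $E$. Differentiating $\nabla\varphi_{t}(x)E=E$ at $t=0$ contradicts Lemma \ref{lem:irr}.
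\end{proof}

\begin{prop}[Synchronization and chaos]\label{prop:sync}
Let $Y^{p}$ and $Y^{q}$ solve (\ref{eq:rep}) for the game $A_\eps$, with the same noise and initial values $p,q\in\Delta$.
\begin{enumerate}[label=(\roman*)]
\item If $\lambda<0$, then for all $p,q$, almost surely, $d_{A}(Y^{p}_{t},Y^{q}_{t})\to0$ exponentially fast.
\item If $\lambda>0$, there is $\delta=\delta(\eps,\sigma)>0$ such that for all $p\ne q$, almost surely,
\[
\liminf_{T\to\infty}\frac1T\int_{0}^{T}|Y^{p}_{t}-Y^{q}_{t}|\,dt\ge\delta .
\]
\end{enumerate}
\end{prop}

\begin{proof}
(i) There is a deterministic bound $\|\nabla^{2}\varphi_{T}\|\le C_{T}$. Choose first $T$ and then $r>0$ such that $\ln(\|\nabla\varphi_{T}\|+C_{T}r)$ has negative mean under $\mu\otimes\mathbb{P}$. The Birkhoff sums of this function along the time-$T$ maps tend to $-\infty$ linearly. Let $M\ge0$ be their supremum. By induction, the ball of radius $re^{-M}$ around the starting point shrinks exponentially. Hence some deterministic ball $\mathcal{B}$ shrinks exponentially with positive probability.

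Take a compact set $\cK$ with $\mu(\cK)>1/2$. Without noise $V$ is a strict Lyapunov function, so $\cK$ is carried into an arbitrarily small neighbourhood of $0$. As $b$ is bounded, a noise path which vanishes for a long time and then makes a quick translation carries $\cK$ into $\mathcal{B}$, and so do all nearby paths. The probability of exponential synchronization is therefore bounded below on $\cK\times\cK$. By the ergodic theorem any two solutions lie in $\cK$ simultaneously for a positive fraction of time. L\'evy's zero-one law gives (i).

(ii) Let $X,X'$ be the two solutions of (\ref{eq:X}), $z=X'-X$ and $v=z/|z|$. Then $\dot z_{t}=\hat A\bar G_{t}z_{t}$ with $\|\bar G_{t}-G(X_{t})\|\le C\min(1,|z_{t}|)$, and $|z_{t}|\le|z_{0}|+Ct$. Almost surely the empirical law of $X$ tends to $\mu$, and the martingale part of $F(X_{T},v_{T})$ is $o(T)$ for all $F$ in a countable dense subset of $C^{\infty}_{c}(H\times\Sp)$.

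Suppose that on such a path the time averages of $\min(1,|z_{t}|)$ have lower limit less than $\eta$. Then the empirical law of $(X_{t},v_{t})$ has a limit point $m_{\eta}$ with first marginal $\mu$ and
\[
\Big|\int\cL F\,dm_{\eta}\Big|\le C_{F}\,\eta,\qquad\int Q\,dm_{\eta}\le C\eta+\limsup_{T\to\infty}\frac{\ln|z_{T}|}{T}\le C\eta .
\]
If this were possible for arbitrarily small $\eta$, a further limit would be a stationary law with $\int Q\,dm\le0$, contrary to Lemma \ref{lem:FK}. So the lower limit is at least some deterministic $\eta>0$, independent of $p$ and $q$. To conclude, take a compact $\cK$ with $\mu(\cK)>1-\eta/2$ and note that $\min(1,|x-x'|)\le C_{\cK}|p(x)-p(x')|$ for $x\in\cK$ and $x'\in H$.
\end{proof}

\begin{exa}
Potential games always synchronize. Indeed, if $J=0$, a solution of the linearized equation satisfies $\frac{d}{dt}\,v\cdot D^{-1}v=-2\eps\,v\cdot G(X_{t})v$. Since $G$ is positive definite, the ergodic theorem gives $\lambda<0$ for all $\eps$ and $\sigma$.
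\end{exa}

For the lower bounds it is important to follow a whole frame, not just one direction. Let $\Fr\cong SO(d)$ be the set of positively oriented orthonormal frames $u=(u_{1},\dots,u_{d})$ of $H$. A linear map of positive determinant acts on $\Fr$: apply it to each $u_{i}$ and orthonormalize by Gram--Schmidt. The action of $e^{tN}$ is generated by the vector field
\[
N^{\sharp}=\sum_{i<j}(u_{j}\cdot Nu_{i})\,R_{ij},
\]
where $R_{ij}$ is the divergence free field $\dot u_{i}=u_{j}$, $\dot u_{j}=-u_{i}$. Transporting a frame by $\nabla\varphi_{t}$ gives a process on $H\times\Fr$ with generator $\cL=L+(\hat AG(x))^{\sharp}$.

\begin{definition}
The \emph{Fisher information} $\cI(m)$ of a finite measure $m$ on $H\times\Fr$ is the least constant in $[0,\infty]$ such that
\[
\Big(\int\dv_{x}F\,dm\Big)^{2}\le\cI(m)\int|F|^{2}dm\qquad\text{for all }F\in C_{c}^{\infty}(H\times\Fr;H).
\]
The same definition applies to measures on $H\times\Sp$ and on $H$.
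\end{definition}

Clearly $\cI$ is lower semicontinuous under vague convergence and does not increase under the projection $u\mapsto u_{1}$. If $\cI(m)<\infty$, the Riesz theorem provides $s\in L^{2}(m;H)$ with $\|s\|^{2}=\cI(m)$ and
\begin{equation}\label{eq:ibp}
\int\dv_{x}F\,dm=-\int F\cdot s\,dm .
\end{equation}
This identity extends to bounded $C^1$ fields with bounded derivative. Let $\pi$ be the second marginal of $m$. By (\ref{eq:ibp}), the conditional law of $x$ given $u$ has a finite measure as its gradient, so it has a density. Consequently
\begin{equation}\label{eq:dens}
m=f(x,u)\,dx\,\pi(du),\qquad f(\cdot,u)\in W^{1,1}(H),\qquad\nabla_{x}f=sf .
\end{equation}

The following inequality is a version for frames of \cite[Prop.\ 1.4]{BBPS}. It needs no hypoellipticity.

\begin{lem}[Fisher information inequality]\label{lem:fisher}
There is a stationary law $m$ on $H\times\Fr$, with first marginal $\mu$, such that
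\[
\theta\,\cI(m)\le d(d-1)\frac{\lambda}{\eps}+\frac{C}{1+\theta}.
\]
Moreover $\theta\,\cI(\mu)\le C/(1+\theta)$.
\end{lem}

\begin{proof}
Put $Q_{i}=u_{i}\cdot\hat AG(x)u_{i}$. Since $R_{ij}(u_{j}\cdot Nu_{i})=u_{j}\cdot Nu_{j}-u_{i}\cdot Nu_{i}$, the drift $\hat b=b+(\hat AG)^{\sharp}$ satisfies
\[
-\dv\hat b=-\sum_{i}Q_{i}+\sum_{i<j}(Q_{i}-Q_{j})=\sum_{i}2(d-i)Q_{i}+d\,\eps\tr(DG).
\]
For $\eta>0$ the operator $\cL+\eta\sum R_{ij}^{2}$ is uniformly elliptic. As $\Fr$ is compact, it has a stationary density $f$ with first marginal $\mu$. By the Harnack and Schauder estimates $f$ is bounded, and its first two derivatives are bounded by a multiple of $f$. We may therefore multiply the stationary equation by $\ln(1+f/\delta)$, integrate by parts and let $\delta\to0$. This gives
\[
\eps\theta\int\frac{|\nabla_{x}f|^{2}}{f}\le\int\hat b\cdot\nabla f=-\int f\dv\hat b .
\]
Let $m$ be a weak limit point as $\eta\to0$. It is stationary for $\cL$, and $\eps\theta\,\cI(m)\le-\int\dv\hat b\,dm$. Along a trajectory, $\exp\int_{0}^{t}Q_{i}$ is the $i$-th normalizing factor in the Gram--Schmidt procedure, so it is at most $\|\nabla\varphi_{t}\|$. Hence $\int Q_{i}\,dm\le\lambda$, and Lemma \ref{lem:mu}(i) yields the first claim. The same computation on $H$, where $-\dv b=\eps\tr(DG)$, yields the second.
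\end{proof}

\section{The threshold for synchronization}\label{sec:threshold}

In this section $J$ is invertible. Write $V=V_{2}+V_{3}+V_{4}+\dots$ for the Taylor expansion at $0$. With $G_{0}=G(0)$,
\[
V_{2}(x)=\tfrac12\,x\cdot G_{0}x,\qquad V_{3}(x)=\tfrac16\sum_{i}p^{*}_{i}(x_{i}-p^{*}\cdot x)^{3}.
\]
The linearized zero-sum flow $e^{tJG_{0}}$ preserves $V_{2}$, so its closure is a torus $\T$ of linear maps. A bar denotes the average over $\T$.

\begin{definition}
The game $Z$ has a \emph{cubic resonance} if $\bar V_{3}\not\equiv0$. We put $\beta=3/2$ in this case and $\beta=1$ otherwise.
\end{definition}

\begin{thm}[Threshold]\label{thm:threshold}
Let $J$ be invertible and let $D>0$ be arbitrary. There are $c,C>0$ such that for all $\eps\in(0,1]$
\begin{enumerate}[label=(\roman*)]
\item $\lambda\le-c\eps$ whenever $\sigma\le c\eps^{\beta}$,
\item $\lambda\ge\eps$ whenever $C\eps^{\beta}\le\sigma\le c\sqrt{\eps}$.
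\end{enumerate}
Moreover $\lambda/\eps\to\infty$ if $\sigma/\eps^{\beta}\to\infty$ and $\sigma/\sqrt\eps\to0$.
\end{thm}

\begin{exa}
A cubic resonance requires three eigenvalues of $JG_{0}$, possibly repeated, whose sum is zero. So $\beta=1$ for generic $J$, and always for $n=3$. For a resonant game, take $n=5$, let $p^{*}$ be the barycenter and let $J$ be circulant. Then $J$ acts on the Fourier modes $\hat x_{k}$ with frequencies $\omega_{k}=-\omega_{5-k}$, and $\omega_1,\omega_2$ can be prescribed freely. If $\omega_{2}=2\omega_{1}\ne0$, the monomial $\hat x_{1}^{2}\hat x_{3}$ of $V_{3}$ is invariant, and $\beta=3/2$.
\end{exa}

We prepare the proof with some Hamiltonian formalism. Put $\{K,K'\}=J\nabla K\cdot\nabla K'$. Let $\cX_{K}$ be the vector field which generates the flow of $\dot x=J\nabla K$ together with its linearization. It acts on pairs $(x,v)$ with $v\in H\setminus\{0\}$, or on pairs $(x,u)$ with $u\in\Fr$. Lifting respects composition of flows, so
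\[
[\cX_{K},\cX_{K'}]=\cX_{\{K,K'\}} .
\]
The torus $\T$ acts on both spaces and preserves the bracket. Hence the average of $\cX_{K}$ is $\cX_{\bar K}$.

On cubic forms the operator $\{V_{2},\cdot\}$ is semisimple, and its kernel consists of the $\T$-invariant forms. If $\bar V_{3}=0$, we can therefore choose a cubic form $\Gamma$ with $\{V_{2},\Gamma\}=V_{3}$, and we set
\[
U=V_{4}+\tfrac12\{\Gamma,V_{3}\}.
\]
The average $\bar U$ is the quartic term of the Birkhoff normal form.

\begin{lem}[The twist never vanishes]\label{lem:twist}
If $\bar V_{3}=0$, then $\bar U\not\equiv0$.
\end{lem}

\begin{proof}
Let $\langle\cdot\rangle$ denote the mean under the Gaussian law proportional to $e^{-V_{2}}dx$, which is $\T$-invariant. Integration by parts gives $\langle\{\Gamma,V_{3}\}\rangle=\langle V_{3}\{\Gamma,V_{2}\}\rangle=-\langle V_{3}^{2}\rangle$. Thus $\langle\bar U\rangle=\langle V_{4}-\frac12V_{3}^{2}\rangle$, and Laplace's method shows that, as $\theta\to0$,
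\[
\int_{H}e^{-V/\theta}dx=\mathrm{const}\cdot\theta^{d/2}\big(1-\theta\langle\bar U\rangle+o(\theta)\big).
\]
The left-hand side is a Dirichlet integral. Writing $\mathsf{G}$ for Euler's Gamma function, it is a constant multiple of
\[
\frac{\prod_{i}(p_{i}^{*})^{-p_{i}^{*}/\theta}\,\mathsf{G}(p_{i}^{*}/\theta)}{\mathsf{G}(1/\theta)}
=\mathrm{const}\cdot\theta^{d/2}\Big(1+\frac{\theta}{12}\Big(\sum_{i}\frac1{p_{i}^{*}}-1\Big)+o(\theta)\Big),
\]
by Stirling's formula. Hence $\langle\bar U\rangle=-\frac1{12}(\sum_{i}1/p_{i}^{*}-1)<0$.
\end{proof}

\begin{lem}[Homogeneous shear]\label{lem:hom}
Let $K\not\equiv0$ be a $\T$-invariant homogeneous polynomial of degree $k\ge3$. No probability measure on $H\times\Fr$ with finite Fisher information is invariant under the flow of $\cX_{K}$.
\end{lem}

\begin{proof}
The flow of $J\nabla K$ preserves $V_{2}$, so its orbits are bounded. Consider the proper subspace $E=\{v:\partial_{v}K\equiv0\}$. The Hessian $\nabla^{2}K$ vanishes on $E$ and takes values in $E^{\perp}$. Furthermore
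\begin{equation}\label{eq:transv}
E\cap JE^{\perp}=\{0\}.
\end{equation}
Indeed, $E$ is $\T$-invariant and hence $JG_{0}$-invariant. If $v=Jw\in E$ with $w\in E^{\perp}$, then $0=w\cdot JG_{0}v=-v\cdot G_{0}v$.

Suppose that $m$ is invariant and $\cI(m)<\infty$. For a frame $u$, let $j$ be the first index with $u_{j}\notin E$. The polynomial $\partial_{u_{j}}K$ is not zero, so by (\ref{eq:dens}) we have $a:=\nabla K(x)\cdot u_{j}\ne0$ for $m$-a.e.\ $(x,u)$. Fix such a point. Let $(x_{t},u(t))$ be its orbit, and let $v_{t}$ solve $\dot v=J\nabla^{2}K(x_{t})v$ with $v_{0}=u_{j}$. Conservation of $K$ gives $\nabla K(x_{t})\cdot v_{t}=a$, and Euler's identity gives
\[
\frac{d}{dt}\big(J^{-1}x_{t}\cdot v_{t}\big)=\nabla K(x_t)\cdot v_{t}-x_{t}\cdot\nabla^{2}K(x_t)v_{t}=(2-k)a .
\]
Hence $|v_{t}|\to\infty$. Since $v_{t}-v_{0}\in JE^{\perp}$, it follows from (\ref{eq:transv}) that $\operatorname{dist}(v_{t},E)\to\infty$. The vectors $u_{1},\dots,u_{j-1}\in E$ do not move, and they are orthogonal to $\nabla K$. Therefore
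\[
|\nabla K(x_{t})\cdot u_{j}(t)|\le\frac{|a|}{\operatorname{dist}(v_{t},E)}\longrightarrow0 .
\]
So $(x,u)$ is not recurrent, which contradicts Poincar\'e's recurrence theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
(i) We may assume $\theta\le\theta_{0}$. On pairs $(x,v)$ with $v\ne0$ the generator is
\[
\cL=\cX_{V}-\eps\mathcal{D}+\eps\theta\Delta_{x},\qquad\mathcal{D}=D\nabla V\cdot\nabla_{x}+DG(x)v\cdot\nabla_{v}.
\]
Let $\psi=\frac12\ln(v\cdot G_{0}v)$ and let $m$ be a stationary law on $H\times\Sp$. The difference $\psi-\ln|v|$ depends only on the direction of $v$, and $\cL\ln|v|=Q$. So $\lambda=\int\cL\psi\,dm$ by Lemma \ref{lem:FK}. We have $\cX_{V_{2}}\psi=0$ and $\mathcal{D}\psi\ge c-C|x|$. Hence $\cL\psi\le-c\eps+C|x|$, and Lemma \ref{lem:mu}(ii) gives
\[
\lambda\le-c\eps+C\sqrt{\theta}.
\]
This proves (i) for $\beta=3/2$.

If $\bar V_{3}=0$, let $h=\cX_{\Gamma}\psi$. This function is linear in $x$ and depends on $v$ only through its direction, so $\int\cL h\,dm=0$. Also $\cX_{V_{2}}h=[\cX_{V_{2}},\cX_{\Gamma}]\psi=\cX_{V_{3}}\psi$. Since the third and fourth derivatives of $V$ are bounded,
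\[
\cL(\psi-h)=\cX_{V-V_{2}-V_{3}}\psi-\cX_{V-V_{2}}h-\eps\mathcal{D}\psi+\eps\mathcal{D}h\le-c\eps+C(|x|^{2}+\eps|x|).
\]
Thus $\lambda\le-c\eps+C(\theta+\eps\sqrt{\theta})$, which proves (i) for $\beta=1$.

(ii) It suffices to prove the last assertion of the theorem. Put $r=\sqrt\theta$. The assumptions say that $r\to0$, and that $\eps=o(r)$ in the resonant case and $\eps=o(r^{2})$ otherwise. Suppose that $\lambda/\eps$ stays bounded above along such a sequence. Take the measures $m$ of Lemma \ref{lem:fisher} and express them in the variable $y=x/r$. In this variable their Fisher information is bounded, and they are tight by Lemma \ref{lem:mu}(ii). A subsequence converges to a probability measure $m_{\infty}$ with $\cI(m_{\infty})<\infty$.

For every fixed $F\in C_{c}^{\infty}(H\times\Fr)$, stationarity reads
\begin{equation}\label{eq:expand}
\int\big(\cX_{V_{2}}+r\cX_{V_{3}}+r^{2}\cX_{V_{4}}\big)F\,dm=O(r^{3}+\eps).
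\end{equation}
In particular $m_{\infty}$ is $\T$-invariant. Now let $F$ be $\T$-invariant, so that $\cX_{V_{2}}F=0$. In the resonant case we divide (\ref{eq:expand}) by $r$ and obtain $\int\cX_{V_{3}}F\,dm_{\infty}=0$. In the other case we apply (\ref{eq:expand}) to $F_{r}=F-r\cX_{\Gamma}F+\frac12r^{2}\cX_{\Gamma}^{2}F$. From $[\cX_{V_{2}},\cX_{\Gamma}]=\cX_{V_{3}}$ we get
\[
\big(\cX_{V_{2}}+r\cX_{V_{3}}+r^{2}\cX_{V_{4}}\big)F_{r}=r^{2}\big(\cX_{V_{4}}+\tfrac12[\cX_{\Gamma},\cX_{V_{3}}]\big)F+O(r^{3}),
\]
and dividing by $r^{2}$ yields $\int\cX_{U}F\,dm_{\infty}=0$.

Let $K=\bar V_{3}$ or $K=\bar U$, respectively. Averaging over $\T$ shows that $\int\cX_{K}F\,dm_{\infty}=0$ for invariant $F$. For general $F$ we then have $\int\cX_{K}F\,dm_{\infty}=\int\cX_{K}\bar F\,dm_{\infty}=0$. So $m_{\infty}$ is invariant under the flow of $\cX_{K}$. But $K\not\equiv0$, by definition or by Lemma \ref{lem:twist}, and this contradicts Lemma \ref{lem:hom}.
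\end{proof}

\begin{remark}
At the threshold the root mean square distance of the population from the ESS is $O(\sqrt\eps)$ if $\beta=1$ and $O(\eps)$ if $\beta=3/2$, by Lemma \ref{lem:mu}(ii). Synchronization is therefore lost while the stationary law is still concentrated at $p^{*}$.
\end{remark}

\section{Chaos under strong noise}\label{sec:strong}

We now turn to high temperatures. This regime contains every fixed noise level $\sigma$ once $\eps$ is small. The matrix $J$ need not be invertible here, so $n$ may be even.

\begin{thm}[Strong noise]\label{thm:strong}
Assume that $Z$ has no ties, or that $Z\ne0$ and $D=\id$. There are $\eps_{0},c,C>0$ such that for all $\eps\le\eps_{0}$ and all $\sigma\ge C\sqrt{\eps}$
\[
\frac{c\,\eps}{1+\sigma^{2}}\le\lambda\le\frac{C\eps}{\sigma^{2}} .
\]
In particular $\lambda\asymp\eps/\sigma^{2}$, uniformly in $\eps\le\eps_0$ and $\sigma\ge1$.
\end{thm}

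Let us first describe the mechanism. At high temperature one type dominates most of the time, and then tangent vectors hardly move. When the lead passes between the types $i$ and $j$, they are sheared by the flow of
\[
N_{ij}=Je_{ij}\otimes e_{ij},\qquad N_{ij}^{2}=0 .
\]
If $\lambda$ were small, these shears would have to fix the frame. But the lead runs through dominance cycles of $Z$, and the next lemma shows that no frame is fixed along such a cycle.

\begin{lem}[Dominance cycles]\label{lem:cycle}
Let $\tau_{ij}=\tau_{ji}$, $i\ne j$, be finite measures on $\Fr$. Assume that $\tau_{ij}$ is carried by the zeros of $N_{ij}^{\sharp}$, and that $\sum_{j\ne i}z_{ij}\tau_{ij}=0$ for every $i$. Then $z_{ij}\tau_{ij}=0$ for all $i\ne j$.
\end{lem}

\begin{proof}
Let $t_{ij}$ be the density of $\tau_{ij}$ with respect to the sum of these measures. For almost every frame $u$ the antisymmetric matrix $(z_{ij}t_{ij}(u))$ has zero row sums. If it is not zero, we can follow its positive entries and find a cycle $i_{1},\dots,i_{k},i_{k+1}=i_{1}$ with
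\[
z_{i_{a}i_{a+1}}>0,\qquad N^{\sharp}_{i_{a}i_{a+1}}(u)=0,\qquad a=1,\dots,k .
\]
The second condition says that the matrices $N_{i_{a}i_{a+1}}$ are upper triangular in the frame $u$. Being nilpotent, they are strictly upper triangular. So any two edges $ij$ and $i'j'$ of the cycle satisfy
\[
0=\tr(N_{ij}N_{i'j'})=-(e_{ij}\cdot Je_{i'j'})^{2}.
\]
Thus the form $h\cdot Jh'$ vanishes on the span of the edge vectors, which contains every $e_{i_{a}}-e_{i_{1}}$. By the antisymmetry of $J$, the cyclic sum $\sum_{a}(e_{i_{a}}-q)\cdot J(e_{i_{a+1}}-q)$ does not depend on $q\in\bar\Delta$. For $q=e_{i_{1}}$ it is zero, while for $q=p^{*}$ it equals $\sum_{a}z_{i_{a}i_{a+1}}>0$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:strong}]
The upper bound is (\ref{eq:upper}). If the lower bound fails, there is a sequence of parameters with $\eps\to0$, $\theta\to\infty$ and $\limsup(1+\sigma^{2})\lambda/\eps\le0$. Note that $(1+\sigma^{2})/\theta=1/\theta+2\eps\to0$. The measures $m$ of Lemma \ref{lem:fisher} therefore satisfy $(1+\sigma^{2})\theta\,\cI(m)\to0$, and we can choose widths $w\ge1$ such that
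\begin{equation}\label{eq:w}
\frac{w}{1+\sigma^{2}}\to\infty,\qquad\frac{w}{\theta}\to0,\qquad w\,\theta\,\cI(m)\to0 .
\end{equation}
By Lemma \ref{lem:mu}(i) the measures $\theta p_{i}p_{j}m$, $i\ne j$, have bounded mass. Along a subsequence their marginals on $\Fr$ converge to measures $\tau_{ij}$. We show that these satisfy the assumptions of Lemma \ref{lem:cycle}.

\medskip
\emph{Step 1: estimates near the hyperplanes $x_{k}=x_{l}$.} Let $g\ge0$ be bounded, continuous and integrable on $\R$. Let $\chi\in C_{b}^{\infty}(H)$ depend only on $x_{i}-x_{j}$, where $\{i,j\}\ne\{k,l\}$. Choose $e\in H$ with $e\cdot e_{ij}=0$ and $e\cdot e_{kl}=1$. We apply (\ref{eq:ibp}) for $\mu$ to the field $e\,\chi\int_{-\infty}^{x_{k}-x_{l}}g$. Since $\cI(\mu)\le C/\theta^{2}$, this gives
\begin{equation}\label{eq:slab}
\int g(x_{k}-x_{l})\,\chi\,d\mu\le\frac{C}{\theta}\,\|g\|_{L^{1}(\R)}\|\chi\|_{L^{2}(\mu)} .
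\end{equation}
Taking $\chi=1$, we see that $\omega(x)=\sum_{k<l}e^{-|x_{k}-x_{l}|/w}$ satisfies $\int\omega^{2}d\mu\le Cw/\theta$. We shall also use the elementary bound $p_{k}p_{l}\le Ce^{-|x_{k}-x_{l}|}$.

Fix $\psi\in C^{\infty}(\Fr)$; constants may now depend on $\psi$. Let $\chi\in C^{\infty}_{b}(H)$ vary along the sequence, with $|\chi|\le1$. Stationarity, tested with $\chi\psi$, gives
\begin{equation}\label{eq:three}
\theta\int\psi\,b\cdot\nabla\chi\,dm+\frac{\theta\sigma^{2}}{2}\int\psi\,\Delta_{x}\chi\,dm+\sum_{k<l}\theta\int\chi\,p_{k}p_{l}\,N_{kl}^{\sharp}\psi\,dm=O(\eps),
\end{equation}
where we used (\ref{eq:G}) and Lemma \ref{lem:mu}(i). We integrate the first two terms by parts, using (\ref{eq:ibp}) for $m$ and $|\dv b|\le C\eps\tr G$. By (\ref{eq:w}) and the Cauchy--Schwarz inequality,
\begin{align}
|\chi|\le C\omega\quad&\Longrightarrow\quad\Big|\theta\int\psi\,b\cdot\nabla\chi\,dm\Big|\le C\sqrt{w\theta\,\cI(m)}+C\eps\to0,\label{eq:T}\\
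|\nabla\chi|\le\frac{C\omega}{w}\quad&\Longrightarrow\quad\Big|\theta\sigma^{2}\int\psi\,\Delta_{x}\chi\,dm\Big|\le C\frac{\sigma^{2}}{w}\sqrt{w\theta\,\cI(m)}\to0.\label{eq:Lap}
\end{align}

\emph{Step 2: $\tau_{ij}$ is carried by the zeros of $N_{ij}^{\sharp}$.} Take $\chi=\chi_{0}((x_{i}-x_{j})/w)$, where $\chi_{0}\in C_{c}^{\infty}(\R;[0,1])$ equals $1$ on $[-1,1]$. By (\ref{eq:T}) and (\ref{eq:Lap}) the first two terms of (\ref{eq:three}) tend to zero. By (\ref{eq:slab}), for $\{k,l\}\ne\{i,j\}$,
\[
\theta\int\chi\,p_{k}p_{l}\,d\mu\le C\sqrt{w/\theta}\to0,\qquad\theta\int(1-\chi)\,p_{i}p_{j}\,d\mu\le Ce^{-w}\to0 .
\]
Hence $\int N_{ij}^{\sharp}\psi\,d\tau_{ij}=0$ for all $\psi$, so $\tau_{ij}$ is invariant under the action of $e^{tN_{ij}}$. Every orbit of this action converges as $t\to\infty$, because each product $e^{tN_{ij}}u_{1}\wedge\dots\wedge e^{tN_{ij}}u_{a}$ is a polynomial in $t$. By Poincar\'e recurrence, $\tau_{ij}$ is carried by the fixed points.

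\medskip
\emph{Step 3: balance of the fluxes.} Take $\chi(x)=p_{i}(x/w)$. Since $\nabla p_{i}=\sum_{j}p_{i}p_{j}e_{ij}$, we have $|\nabla\chi|\le C\omega/w$, and the second term of (\ref{eq:three}) tends to zero. So does the third, because $\int|N_{kl}^{\sharp}\psi|\,d\tau_{kl}=0$ by Step 2. Therefore $\theta\int\psi\,b\cdot\nabla\chi\,dm\to0$.

If $x_{k}$ is the largest coordinate of $x$, then both $p(x)$ and $p(x/w)$ lie within $C\omega(x)$ of $e_{k}$. So (\ref{eq:T}) applies to $\chi-p_{i}$, and we conclude that $\theta\int\psi\,b\cdot\nabla p_{i}\,dm\to0$. Finally,
\[
b\cdot\nabla p_{i}=p_{i}(e_{i}-p)\cdot\hat A(p-p^{*})=\sum_{j\ne i}z_{ij}\,p_{i}p_{j}+O(\eps\tr G).
\]
Thus $\sum_{j\ne i}z_{ij}\tau_{ij}=0$ for every $i$.

\medskip
\emph{Step 4: conclusion.} Lemma \ref{lem:cycle} shows that $\theta\int p_{i}p_{j}\,d\mu\to0$ whenever $z_{ij}\ne0$. If $Z$ has no ties, this contradicts the lower bound in Lemma \ref{lem:mu}(i). If $D=\id$, the Dirichlet law gives $\theta\int p_{i}p_{j}\,d\mu=\frac{\theta}{1+\theta}p_{i}^{*}p_{j}^{*}$ for all $i\ne j$, so one nonzero entry of $Z$ suffices for a contradiction.
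\end{proof}

Among the games with an interior ESS, those of the form (\ref{eq:lehmann}) are the ones for which $J=0$ and $D$ is a multiple of the identity. Theorem \ref{thm:strong}, Proposition \ref{prop:sync} and the example of potential games give a pathwise characterization of this family.

\begin{cor}
Let $n\ge3$ and $D=\id$. Solutions driven by the same noise synchronize for all $\eps\in(0,1]$ and all $\sigma>0$ if and only if $J=0$.
\end{cor}

\section{The phase diagram}\label{sec:phase}

For two classes of games we can also treat temperatures of order one. It follows that synchronization, once lost at the threshold, does not return at any higher noise level.

\begin{thm}[Phase diagram]\label{thm:phase}
Let $J$ be invertible, and assume that $n=3$ or $D=\id$. There are $\eps_{0},c,C>0$ such that for all $\eps\le\eps_{0}$
\[
\lambda\le-c\eps\quad\text{for all }\sigma\le c\eps^{\beta},\qquad\qquad\lambda\ge\frac{c\,\eps}{1+\sigma^{2}}\quad\text{for all }\sigma\ge C\eps^{\beta}.
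\]
\end{thm}

Let $\Phi_{t}$ be the flow of $\dot x=J\nabla V$, and let $\hat\Phi_{t}$ be its lift to $H\times\Sp$. The flow $\Phi_t$ preserves $V$ and Lebesgue measure, and
\begin{equation}\label{eq:cons}
\nabla V(\Phi_{t}x)\cdot\nabla\Phi_{t}(x)v=\nabla V(x)\cdot v .
\end{equation}
We need a substitute for Lemma \ref{lem:hom}, since $V$ is not homogeneous.

\begin{lem}[Rigidity]\label{lem:rigid}
Let $J$ be invertible and let $m\ne0$ be a finite $\hat\Phi_{t}$-invariant measure on $H\times\Sp$. If $n=3$, or if the first marginal of $m$ has a smooth positive density $\rho$, then $\cI(m)=\infty$.
\end{lem}

\begin{proof}
Suppose that $\cI(m)<\infty$. First let $n=3$. Each level set $\{V=a\}$, $a>0$, is a periodic orbit. Its period $T(a)$ is analytic in $a$, and it is unbounded because the speed is bounded. By (\ref{eq:dens}) we have $T'(V(x))\,\nabla V(x)\cdot v\ne0$ for $m$-a.e.\ $(x,v)$. Differentiating $\Phi_{kT(V(x))}(x)=x$ gives
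\[
\nabla\Phi_{kT}(x)v=v-k\,T'(V(x))\,(\nabla V(x)\cdot v)\,J\nabla V(x),\qquad k\in\mathbb{N}.
\]
So $|\nabla\Phi_{t}(x)v|\to\infty$. By (\ref{eq:cons}) the function $\nabla V(x)\cdot v$ on $H\times\Sp$ tends to zero along the orbit. This contradicts Poincar\'e recurrence.

In the second case, use (\ref{eq:dens}) to write $m=\rho(x)h(x,v)\,dx\,\pi(dv)$. The conditional laws are $\nu_{x}=h(x,\cdot)\pi$, and the local $W^{1,1}$-norms of $h(\cdot,v)$ are $\pi$-integrable. For every $t$ and almost every $x$, the action of $\nabla\Phi_{t}(x)$ on $\Sp$ maps $\nu_{x}$ to $\nu_{\Phi_{t}x}$. We shall deduce that $\nabla\Phi_{t}$ grows sublinearly in a weighted mean, and then show that this is impossible. Let $\cK$ be any sublevel set of $V$.

\medskip
\emph{Step 1: $\pi$ charges no proper subspace.} Otherwise consider the subspaces of minimal dimension with positive $\pi$-measure. They intersect in null sets, so there are only countably many. Let $E$ be one of them. For $x$ in a set of positive measure we have $\nu_{x}(E)>0$, and by Fubini's theorem $\nabla\Phi_{t}(x)E$ belongs to the countable family for almost every $t$. This curve of subspaces is analytic in $t$, hence constant. So $JG(x)E\subset E$, contrary to Lemma \ref{lem:irr}. By compactness it follows that
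\begin{equation}\label{eq:nonconc}
\sup_{\xi\in\Sp}\pi\big(|\xi\cdot v|\le\delta\big)\to0\qquad\text{as }\delta\to0 .
\end{equation}

\emph{Step 2: a tail estimate.} Let $1/\kappa(x)$ be the smallest median of $|\nabla V(x)\cdot v|$ under $\nu_{x}$. We claim that
\begin{equation}\label{eq:tail}
\operatorname{Leb}\{x\in\cK:\kappa(x)>R\}=o(1/R)\qquad\text{as }R\to\infty .
\end{equation}
If $\kappa(x)>R$, then with probability at least $1/4$ two independent samples $v,v'$ of $\nu_{x}$ both satisfy $|\nabla V(x)\cdot v|<1/R$. We use $z=\nabla V(x)$ as a coordinate. Let $k_{v,v'}(z)$ be the product $h(x,v)h(x,v')$, multiplied by the Jacobian and by a smooth cutoff equal to $1$ on $\cK$. The measure in (\ref{eq:tail}) is at most
\[
4\iint I_{R}(v,v')\,\pi(dv)\pi(dv'),\qquad I_{R}(v,v')=\int_{|z\cdot v|<1/R,\ |z\cdot v'|<1/R}k_{v,v'}(z)\,dz .
\]
Because $\int h(x,\cdot)\,d\pi=1$, the product rule shows that $k_{v,v'}\in W^{1,1}$ for almost all pairs and that $\|\nabla k_{v,v'}\|_{L^{1}}$ is $\pi\otimes\pi$-integrable. Integrating along lines parallel to $v$ gives $RI_{R}\le2\|\nabla k_{v,v'}\|_{L^{1}}$. By Step 1, $v'\ne\pm v$ for almost all pairs. For these we integrate along lines orthogonal to $v'$ but not to $v$, and find
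\[
RI_{R}(v,v')\le C_{v,v'}\int_{|z\cdot v'|<1/R}|\nabla k_{v,v'}|\,dz\longrightarrow0 .
\]
Dominated convergence proves (\ref{eq:tail}).

\medskip
\emph{Step 3: sublinear growth.} For $a>0$ put
\[
\chi_{a}(x)=\Big(4\int\min(h(x,v),a)\,\pi(dv)-3\Big)^{+}.
\]
Then $\chi_{a}\to1$ in $W^{1,1}_{\mathrm{loc}}$ as $a\to\infty$. Where $\chi_{a}(x)>0$ we have $\nu_{x}(\cdot)\le a\pi(\cdot)+1/4$. By (\ref{eq:cons}) and invariance, the set of $v$ with $|\nabla\Phi_{t}(x)v|\le2\kappa(\Phi_{t}x)$ has $\nu_{x}$-measure at least $1/2$. If $\chi_a(x)>0$, its $\pi$-measure is therefore at least $1/(4a)$. We apply (\ref{eq:nonconc}) to the most expanded direction $\xi$ of $\nabla\Phi_{t}(x)$ and obtain $\|\nabla\Phi_{t}(x)\|\le C_{a}\kappa(\Phi_{t}x)$. Also $\|\nabla\Phi_{t}\|\le e^{Ct}$. Since $\Phi_{t}$ preserves $\cK$ and Lebesgue measure, (\ref{eq:tail}) gives
\begin{equation}\label{eq:sublin}
\int_{\cK}\chi_{a}\|\nabla\Phi_{t}\|\,dx\le C_{a}\int_{\cK}\min(\kappa,e^{Ct})\,dx=o(t).
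\end{equation}

\emph{Step 4: the mean action.} Let $S=2V-x\cdot\nabla V$. Along an orbit $x_{t}$ with tangent vector $v_{t}$,
\[
\frac{d}{dt}\big(J^{-1}x_{t}\cdot v_{t}\big)=\nabla S(x_{t})\cdot v_{t}.
\]
So the averages $S_{t}=\frac1t\int_{0}^{t}S\circ\Phi_{r}\,dr$ satisfy $|\nabla S_{t}|\le C_{\cK}(1+\|\nabla\Phi_{t}\|)/t$ on $\cK$. By Birkhoff's theorem $S_{t}$ converges to some $S_{\infty}$, almost everywhere and locally boundedly. For $\phi\in C_{c}^{\infty}(H)$, estimate (\ref{eq:sublin}) yields
\[
\int S_{\infty}\nabla(\phi\chi_{a})\,dx=-\lim_{t\to\infty}\int\phi\,\chi_{a}\nabla S_{t}\,dx=0 .
\]
Letting $a\to\infty$, we see that $S_{\infty}$ is constant. On the other hand $S-V=-\sum_{i}p_{i}\ln(p_{i}/p_{i}^{*})$ is bounded and $V$ is conserved, so $S_{\infty}-V$ is bounded. This is impossible, because $V$ is unbounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:phase}]
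The first bound is Theorem \ref{thm:threshold}(i). If the second fails, there is a sequence with $\eps\to0$, $\sigma/\eps^{\beta}\to\infty$ and $\limsup(1+\sigma^{2})\lambda/\eps\le0$. We may assume that $\theta\to\theta_{\infty}\in[0,\infty]$. Theorem \ref{thm:threshold} excludes $\theta_{\infty}=0$. Theorem \ref{thm:strong} excludes $\theta_{\infty}=\infty$, since for $n=3$ there are no ties.

In the remaining case the measures $m$ of Lemma \ref{lem:fisher} have bounded Fisher information. Project them to $H\times\Sp$ and let $m_{\infty}$ be a vague limit point. Since $\eps$ and $\sigma$ tend to zero, $m_{\infty}$ is $\hat\Phi_{t}$-invariant, and $\cI(m_{\infty})<\infty$. If $D=\id$, its first marginal is the probability measure proportional to $e^{-V/\theta_{\infty}}dx$, and Lemma \ref{lem:rigid} gives a contradiction.

If $n=3$, we only have to check that $m_{\infty}\ne0$. Along a subsequence, the laws of $p$ under $\mu$ converge on $\bar\Delta$ to an invariant measure of $\dot p_{i}=p_{i}(Zp)_{i}$. This measure does not charge the open edges, where the flow is strictly monotone. By Lemma \ref{lem:mu}(i) it is not carried by the vertices. So it charges $\Delta$, and $m_{\infty}\ne0$.
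\end{proof}

\begin{exa}
Consider rock-paper-scissors with a win worth slightly more than a loss,
\[
A=\begin{pmatrix}0&-1+\eps&1+\eps\\1+\eps&0&-1+\eps\\-1+\eps&1+\eps&0\end{pmatrix}.
\]
The barycenter is an ESS, $D=\id$ and $\beta=1$. For small $\eps$, two populations in the same environment synchronize if $\sigma\le c\eps$, and two distinct ones almost surely fail to do so for every $\sigma\ge C\eps$. The stationary law is the symmetric Dirichlet distribution with parameter $2\eps/(3\sigma^{2})$. The game $-\eps\id$ has the same stationary law and synchronizes for all $\sigma$. So the transition cannot be detected from the stationary distribution of one population.
\end{exa}

\begin{remark}
Several questions remain open. The constants in the lower bounds come from compactness and are not explicit, and we do not know whether $\lambda$ changes sign only once between $c\eps^{\beta}$ and $C\eps^{\beta}$. We have not located the threshold for singular $J$, which includes all even $n$. Finally, for $n\ge5$ and general $D$ our results leave out the window $c\sqrt\eps\le\sigma\le C\sqrt\eps$, and also larger $\sigma$ if $Z$ has ties. In that window we cannot exclude that the stationary laws concentrate on proper faces of the simplex as $\eps\to0$.
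\end{remark}

\end{document}
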